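# Decentralized Personalized Federated Learning: A Typical Client Needs Quasi-Polynomially Many Others

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized personalized federated learning, each client trains its own model, and a graph Laplacian penalty ties the models together. We ask how many other clients must take part for a client to obtain its own model. Let $\kappa=\min\{\lambda\lambda_{\max}(\mathbf W),L\}/\mu$, and let $\varepsilon$ be the relative root-mean-square error over the clients. We give an algorithm in which each client consults $\exp(\mathcal O(\log^{3/2}\kappa\cdot\log(\kappa/\varepsilon)))$ others, on every network and in every dimension. Earlier local techniques need a number exponential in a power of $\kappa$. We also prove that every local randomized algorithm must consult $\exp(\Omega(\log\kappa\cdot\log(\kappa/\varepsilon)))$ clients on some network. The answer is therefore quasi-polynomial, although it is polynomial for quadratic losses.

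## 1. Introduction

Personalized federated learning gives each of $n$ clients a model that fits its own loss $f_i$ and also benefits from the data of the others. For clients connected by a network, Sadiev et al. [14] study the formulation

$$\min_{\mathbf x=[x_1,\dots,x_n]\in\mathbb R^{nd}}F(\mathbf x)=\sum_{i=1}^n f_i(x_i)+\frac\lambda2\langle\mathbf x,\mathbf W\mathbf x\rangle. \tag{1}$$

Here $\mathbf W$ penalizes disagreement between neighbors, and $\lambda$ sets the degree of personalization. They determine, up to logarithms, how many communication rounds are needed to solve (1).

All $n$ clients work in each of those rounds. Yet client $i$ wants only its own block $x_i^*$ of the solution. This suggests a different measure of cost: *how many clients must be consulted to produce one personal model?* We look for an answer that does not depend on the size of the network or on its degrees. As in [14], accuracy is measured by $\|\hat{\mathbf x}-\mathbf x^*\|^2$, that is, on average over the clients.

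### 1.1. Brief literature review

**Round complexity.** Optimal methods are known for the centralized penalty [9, 10] and for (1) [14]. After $t$ rounds, a model depends only on the clients within $t$ hops. Related locality results for network optimization appear in [5, 12]. A ball of radius $\sqrt\kappa$ can contain $\exp(\Omega(\sqrt\kappa))$ clients even when degrees are bounded, and it can contain everyone when they are not.

**Linear systems.** Our question belongs to the study of local computation [13]. For quadratic losses, (1) is a linear system, and the random-walk method of von Neumann and Ulam has polynomial cost (Remark 4). Andoni, Krauthgamer and Pogrow [1] develop this approach for diagonally dominant systems. It relies on linearity.

**Recursive sampling.** A nonlinear iteration can be evaluated at one point by sampling the values it depends on, then the values those depend on, and so on. Examples are multilevel Picard approximation [3] and on-the-fly gradient methods [6, 17]. The cost is independent of $n$ but exponential in the number of iterations. For (1), plain iterations lead to $\exp(\widetilde{\mathcal O}(\kappa))$ and accelerated ones to $\exp(\widetilde{\mathcal O}(\sqrt\kappa))$.

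### 1.2. Our contribution

**Lower bound.** Polynomially many clients do not suffice. We construct networks on which almost every client needs quasi-polynomially many others. The bound holds for randomized algorithms that know the graph, and it makes no linear-span assumption.

**Algorithm.** Quasi-polynomially many clients do suffice. Random walks select *cohorts* of $\mathcal O(\kappa^2)$ clients, and each cohort solves a small problem with a multi-tier version of the centralized penalty of [10]. Combining the answers converges in $\mathcal O(\sqrt{\log\kappa}\,\log(\kappa/\varepsilon))$ iterations on every network. This is few enough for recursive sampling.

| | **Lower** | **Upper** |
|---|---|---|
| earlier techniques applied to (1) | | $\widetilde{\mathcal O}(\sqrt\kappa)$ |
| this paper | $\Omega\left(\log\kappa\cdot\log\frac\kappa\varepsilon\right)$ | $\mathcal O\left(\log^{3/2}\kappa\cdot\log\frac\kappa\varepsilon\right)$ |

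Table 1: The logarithm of the number of clients consulted for one model. We do not close the remaining factor $\sqrt{\log\kappa}$.

## 2. Main results

We write $\|\cdot\|$ for the Euclidean norm and make two assumptions on (1).

**Assumption 1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex.*

**Assumption 2.** *$\mathbf W=\hat W\otimes I_d$, where $\hat W$ is the Laplacian of an undirected graph with nonnegative weights, and $\lambda\lambda_{\max}(\hat W)\le\Lambda$.*

Gossip matrices with positive off-diagonal entries, which [14] allows, are not covered. Let $a_i=\arg\min f_i$ be the model that client $i$ would train alone, and put

$$\kappa=\frac{\min\{\Lambda,L\}}{\mu},\qquad R^2=\frac1n\sum_{i=1}^n\|a_i\|^2 .$$

Since $\Lambda$ and $L$ are only upper bounds, we may assume $\kappa\ge32$. For $\varepsilon\in(0,1]$, random outputs $\hat x_1,\dots,\hat x_n$ form an *$\varepsilon$-solution* if

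$$\frac1n\sum_{i=1}^n\mathbb E\|\hat x_i-x_i^*\|^2\le\varepsilon^2R^2. \tag{2}$$

Then all but a fraction $\varepsilon$ of the clients have mean squared error at most $\varepsilon R^2$. We claim nothing for the exceptional clients.

### 2.1. Lower bound

A *call* to client $j$ sends a point $y$ and a number $\gamma>0$. It returns $f_j(y)$, $\nabla f_j(y)$ and $\operatorname{prox}_{\gamma f_j}(y)$.

**Assumption 3 ($(Q,r)$-local algorithms).** *Given a client $i$, the algorithm makes adaptive, randomized calls and outputs $\hat x_i$. It calls at most $Q$ distinct clients. With probability at least $9/10$, it makes at most $r$ calls in total, all within $r$ hops of $i$.*

The algorithm may know the whole graph. The number $r$ may be arbitrarily large, provided that it does not depend on the instance.

**Theorem 1.** *There are absolute constants $c,\kappa_0>0$ with the following property. Fix $\mu,L,\Lambda$ with $\kappa\ge\kappa_0$, an accuracy $\varepsilon\in(0,1]$ and an integer $r$. There are a connected graph, a value of $\lambda$ satisfying Assumption 2, and a dimension $d$, such that any $(Q,r)$-local algorithm that returns an $\varepsilon$-solution for all losses satisfying Assumption 1 has*

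$$Q\ge\exp\left(c\log\kappa\cdot\log\frac\kappa\varepsilon\right).$$

**Corollary 2.** *No local algorithm consults only $\operatorname{poly}(\kappa/\varepsilon)$ clients on all networks. Even constant accuracy requires $\kappa^{\Omega(\log\kappa)}$ clients.*

The networks and dimensions in the proof are very large. The theorem limits guarantees that are independent of $n$ and $d$.

### 2.2. Algorithm

Put $\delta=1/\kappa$. We rewrite (1) as a fixed-point equation

$$z_v=T_v\big((Pz)_v\big),\qquad v=1,\dots,n, \tag{3}$$

in a way that depends on the personalization mode.

- If $\Lambda\le L$, take $P=I-\lambda\hat W/\Lambda$ and $T_v=\operatorname{prox}_{f_v/\Lambda}$. Then $\mathbf x^*=z$.
- If $\Lambda>L$, take $P=L(LI+\lambda\hat W)^{-1}$ and $T_v(y)=y-\nabla f_v(y)/L$. Then $\mathbf x^*=Pz$.

In both cases $P$ is symmetric and stochastic, so it defines a random walk on the clients. Let $D=(1+\delta)I-P$. The matrix $\delta D^{-1}=\sum_{m\ge0}\delta(1+\delta)^{-m-1}P^m$ describes a walk of geometric length.

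**Cohorts.** Let $J=\lceil\log_2\kappa\rceil$. Take the complete $4$-ary tree of height $J$, which has $M=4^J\le4\kappa^2$ leaves. Place a uniformly random client at the root. From a node at height $j$, obtain the client at each child by an independent walk of $2^{j-1}$ steps of $P$. The clients $(v_1,\dots,v_M)$ at the leaves form a *cohort*. Since $P$ is symmetric, a cohort conditioned on $v_a=v$ is sampled by running the walks outward from leaf $a$.

Let $E_j$ be the $M\times M$ matrix that averages over the leaves sharing an ancestor at height $j$, so $E_0=I$. Define

$$A=2^{-J}I+\sum_{j=1}^J2^{-j}(I-E_j),\qquad B=\sqrt{5/J}\;A,\qquad \nu=\sqrt{20J},\qquad N=\lceil\kappa^{10}\rceil. \tag{4}$$

The term $I-E_j$ penalizes the deviation of each model from its group mean.

**Algorithm 1:** One cohort problem, COHORT$(v,k)$.

```
Choose a leaf a uniformly and sample a cohort with v_a = v.
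For every leaf b:  X_b = MODEL(v_b,k),  Y_b = MIX(v_b,k),  Δ_b = 0.
Repeat N times, for all leaves b simultaneously:
    Δ_b ← T_{v_b}( Y_b + (1+δ)Δ_b − (BΔ)_b ) − X_b
Output: the pair ( Δ_a , (BΔ)_a ).
```

**Algorithm 2:** The $k$-th iterate at client $v$, MODEL$(v,k)$.

```
Each value of MODEL and MIX is stored when first computed, then reused.

MODEL(v,0) = 0.

MIX(v,k) = sum over m = 1,…,k of the mean of N·4^(k−m) independent samples of
           MODEL(u,m) − MODEL(u,m−1),  where u ~ P(v,·).

MODEL(v,k+1) = MODEL(v,k) + 1/(2ν) × the mean of N independent samples of
           (first output of COHORT(v,k)) + κ·(second output of COHORT(u,k)),
           where u ~ δD^(−1)(v,·).
```

If $\Lambda\le L$, client $i$ outputs MODEL$(i,k)$. Otherwise it outputs the mean of MODEL$(u,k)$ over $\lceil64\kappa^2/\varepsilon^2\rceil$ independent samples $u\sim P(i,\cdot)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and take $k=\lceil4\nu\ln(12\kappa^{3/2}/\varepsilon)\rceil$. The outputs form an $\varepsilon$-solution. Each is computed with at most*

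$$Q=\exp\left(C\log^{3/2}\kappa\cdot\log\frac\kappa\varepsilon\right)$$

*calls, where $C$ is an absolute constant. The algorithm is $(Q,r)$-local for some $r$ depending only on $\kappa$, $\varepsilon$ and $\Lambda/L$.*

The algorithm accesses the graph only through random walks.

**Remark 4.** For quadratic losses the maps $T_v$ are affine. Composing them along a single walk gives an unbiased estimate of the corresponding iterate of (3), so $\operatorname{poly}(\kappa/\varepsilon)$ calls suffice. The lower bound is thus caused by non-quadratic losses.

## Appendix A. Proof of Theorem 1

In the usual chain constructions [9, 14], each known coordinate reveals the next. Here a coordinate is revealed only by three others together, and these must be found in three different directions of the network. We superpose many such problems and show that $Q$ clients can solve at most $Q^2$ of them.

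Put

$$K=\lfloor\sqrt{\kappa/2}\rfloor,\qquad H=\lfloor\log_{60}(\sqrt K/\varepsilon)\rfloor,$$

and take $\kappa_0$ large enough that $K\ge3600$. Then $H\ge1$. Scaling all losses and $\lambda$ by one factor changes nothing, so we assume $\mu=1/K$. This gives $\min\{\Lambda,L\}\ge2K$. We use $\lambda=1$, an unweighted graph of maximum degree $K$, and $(\mu+2)$-smooth losses. Assumptions 1 and 2 will therefore hold.

### A.1. The network

The graph is bipartite, and its vertices are called *hubs* and *junctions*. Each junction has a label in $\{1,\dots,K\}$ and is adjacent to three hubs. Each hub is adjacent to exactly one junction of each label. An *$l$-region* is a connected component left after deleting all junctions of label $l$.

**Lemma 5.** *For every $m\ge1$ there is a finite connected graph of this kind with the following property. If a non-backtracking walk of length at most $2m$ joins two hubs and passes through a junction of label $l$, then these hubs lie in different $l$-regions.*

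**Proof.** We adapt the argument of M. Hall [8]. Consider the free product of $K$ cyclic groups $\langle g_l\rangle$ of order three. Let $\mathcal B$ be its set of reduced words with at most $m$ syllables. Let $g_l$ act by right multiplication on each coset $w\langle g_l\rangle$ contained in $\mathcal B$, and let it fix the other words of $\mathcal B$. These permutations generate a finite group $\Gamma$.

The hubs are the elements of $\Gamma$. The junctions of label $l$ are the cosets $h\langle g_l\rangle$, each adjacent to its three elements. Hubs $h,h'$ share an $l$-region exactly when $h^{-1}h'$ lies in $\Gamma_l=\langle g_k:k\ne l\rangle$.

A walk as in the statement spells a reduced word $w\in\mathcal B$ containing $g_l$. The corresponding permutation sends the empty word to $w$. But $\Gamma_l$ preserves the set of words without $g_l$, so this permutation is not in $\Gamma_l$. ■

Fix $m=r+2$. The graph has no cycle of length at most $2m$, so every ball of radius $r+1$ is a tree. The junctions of any one label make up a fraction $1/(K+3)$ of the clients.

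### A.2. The solution and the losses

We first choose the solution and then fit the losses to it. A *pattern* is a sequence $w=(l_0,l_1,\dots,l_H)$ of labels with $l_0=1$ and $l_j\ne l_{j-1}$. There are $S=(K-1)^H$ patterns.

The models have one coordinate $e=(w,j,t)$ for each pattern $w$, each $0\le j<H$ and each $l_j$-region $t$. Call the set of coordinates $\mathcal E$. Let $\mathrm{In}(e)$ be the set of junctions of label $l_{j+1}$ in $t$. Let $\mathrm{Out}(e)$ be the set of junctions of label $l_j$ adjacent to $t$ if $j\ge1$, and the empty set if $j=0$. Define coordinate $e$ of the intended solution, as a function on the clients, by

$$\bar x(e)=s_j\,G\left(\mathbf 1_{\mathrm{In}(e)}-\tfrac1{40}\mathbf 1_{\mathrm{Out}(e)}\right),\qquad s_j=60^{\,j-H+1},\qquad G=(\mu I+\hat W)^{-1}. \tag{5}$$

**Lemma 6.** *The function $\bar x(e)/s_j$ is at most $4/3$ everywhere. It is greater than $1/6$ on $t$ and at least $17/390$ on $\mathrm{Out}(e)$.*

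**Proof.** The matrix $G$ has nonnegative entries. Fix a label $l$. Let $\psi$ equal $1$ on hubs, $4/(3+\mu)$ on junctions of label $l$, and $3/(3+\mu)$ on the other junctions. Since $K\mu=1$, the function $(\mu I+\hat W)\psi$ equals $\mu$, $1$ and $0$ on these three sets. Hence $G\mathbf 1_{\mathrm{In}(e)}$ and $G\mathbf 1_{\mathrm{Out}(e)}$ take values in $[0,4/3]$.

Now let $\phi$ equal $1/4$ on the hubs of $t$ and $0$ on the other hubs. At a junction $c$, put

$$\phi(c)=\frac{\mathbf 1_{\mathrm{In}(e)}(c)+\sum_{h\sim c}\phi(h)}{3+\mu}.$$

We claim that $(\mu I+\hat W)\phi\le\mathbf 1_{\mathrm{In}(e)}$. This is immediate at junctions and at hubs outside $t$. At a hub of $t$ it reads

$$\frac{\mu+K}4\le\frac{3K+2}{4(3+\mu)},$$

which holds because $3\mu+\mu^2\le1$. So $G\mathbf 1_{\mathrm{In}(e)}\ge\phi$. As $\mu\le1/4$, we have $\phi\ge3/13$ on $t$ and $\phi\ge1/13$ on $\mathrm{Out}(e)$. The second term of (5) subtracts at most $1/30$. ■

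A junction $c$ carries one *gate* for each pair $(w,j)$ such that $1\le j\le H$ and $l_j$ is the label of $c$.

- The *output* of the gate is the coordinate $(w,j-1,t)$ with $c\in t$.
- If $j<H$, its *inputs* are the coordinates $(w,j,t')$ for the three $l_j$-regions $t'$ adjacent to $c$. These regions are distinct by Lemma 5.
- If $j=H$, the gate has no inputs and is called a *source*.

Different gates at $c$ use disjoint coordinates, because consecutive labels in a pattern differ. The outputs at $c$ are exactly the $e$ with $c\in\mathrm{In}(e)$. The inputs are exactly the $e$ with $c\in\mathrm{Out}(e)$.

Put $\pi_c=\bar x_c+\frac12((\mu I+\hat W)\bar x)_c$. For a gate $(w,j)$ at $c$, let $b$ be the output coordinate of $\pi_c$, and let $\alpha_1,\alpha_2,\alpha_3$ be its input coordinates. By (5) and Lemma 6,

$$0\le b\le2s_{j-1},\qquad \alpha_k\ge\left(\tfrac{17}{390}-\tfrac1{80}\right)s_j\ge\tfrac1{40}s_j. \tag{6}$$

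Define a closed convex set $C_c\subset\mathbb R^{\mathcal E}$ by imposing on the inputs $p_1,p_2,p_3$ and the output $q$ of each gate the constraints

$$0\le p_k\le\alpha_k,\qquad q\ge0,\qquad q\ge b\left(\frac{p_1}{\alpha_1}+\frac{p_2}{\alpha_2}+\frac{p_3}{\alpha_3}-2\right). \tag{7}$$

For a source, impose only $q\ge b$. Hubs have the loss $\frac\mu2\|x\|^2$, and junctions have the loss

$$f_c(x)=\tfrac\mu2\|x\|^2+\operatorname{dist}^2(x,C_c). \tag{8}$$

**Lemma 7.** *The projection of $\bar x_c$ onto $C_c$ is $\pi_c$, and $\bar x$ solves (1).*

**Proof.** Clearly $\pi_c\in C_c$, and $\bar x_c-\pi_c$ vanishes outside the gates. On a source it equals $-s_{H-1}/2$, which is an outer normal to $\{q\ge b\}$. On any other gate it equals $(s_j/80,s_j/80,s_j/80,-s_{j-1}/2)$. A point satisfying (7) has $b-q\le\sum_k(b/\alpha_k)(\alpha_k-p_k)$. Therefore

$$\frac{s_j}{80}\sum_k(p_k-\alpha_k)+\frac{s_{j-1}}2(b-q)\le\sum_k(\alpha_k-p_k)\left(\frac{s_{j-1}b}{2\alpha_k}-\frac{s_j}{80}\right)\le0,$$

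since (6) gives $s_{j-1}b/(2\alpha_k)\le s_j/90$. This proves the first claim. It follows that $\nabla f_c(\bar x_c)=\mu\bar x_c+2(\bar x_c-\pi_c)=-(\hat W\bar x)_c$. At hubs, stationarity is immediate from (5). ■

### A.3. What $Q$ clients can reveal

For a set $\mathcal U$ of clients, let $\mathcal K(\mathcal U)\subset\mathcal E$ be the smallest set with this property: if it contains all inputs of a gate at a client of $\mathcal U$, then it contains the output. In particular, it contains the outputs of all sources in $\mathcal U$.

If one input in (7) is zero, the last constraint follows from the others. Hence

$$\text{for every junction }c\in\mathcal U,\text{ zeroing the coordinates outside }\mathcal K(\mathcal U)\text{ maps }C_c\text{ into itself.} \tag{9}$$

Say that $\mathcal U$ *solves* the pattern $w$ if $(w,0,t)\in\mathcal K(\mathcal U)$ for some $t$.

**Lemma 8.** *If $\mathcal U$ lies within $r$ hops of a client $i$ and $|\mathcal U|\le Q$, then $\mathcal U$ solves at most $Q^2$ patterns.*

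**Proof.** Root the ball of radius $r+1$ at $i$. As in [15], call an edge *light* if the child's subtree contains at most half as many elements of $\mathcal U$ as the parent's subtree. A path from $i$ to an element of $\mathcal U$ has at most $\log_2Q$ light edges.

Suppose that $w$ is solved. Call $c\in\mathcal U$ *$j$-active* if it carries the gate $(w,j)$ and all inputs of this gate lie in $\mathcal K(\mathcal U)$. By minimality of $\mathcal K(\mathcal U)$, there is a $1$-active junction $c_1$.

Let $c_j$ be $j$-active with $j<H$. It has at least two children, so the edge to some child $h_j$ is light. Let $t$ be the $l_j$-region of $h_j$. Then $(w,j,t)\in\mathcal K(\mathcal U)$, so $t$ contains a $(j+1)$-active junction $c_{j+1}$.

This junction is a descendant of $h_j$. Otherwise the tree path from $h_j$ to $c_{j+1}$ would pass through $c_j$, which has label $l_j$. Both $h_j$ and the last hub on this path lie in $t$, contradicting Lemma 5.

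Thus the path from $i$ to $c_H$ visits $c_1,\dots,c_{H-1}$ in order and leaves each of them by a light edge. The pattern is determined by $c_H$ and this set of light edges. There are at most $Q\cdot2^{\log_2Q}$ choices. ■

### A.4. Arbitrary randomized algorithms

We hide the coordinates by a random rotation, as in [16]. Let $(u_e)_{e\in\mathcal E}$ be a uniformly random orthonormal system in $\mathbb R^d$. Fix $\varrho>\max_c\|\pi_c\|$ and a small $\eta>0$. In (8), replace $C_c$ by

$$C_c^\eta=\left\{x\in\mathbb R^d:\ \|x\|\le\varrho,\ \ (\langle x,u_e\rangle)_{e\in\mathcal E}\in C_c+[-\eta,\eta]^{\mathcal E}\right\}.$$

By symmetry, each block of the new solution $\mathbf x^*$ lies in the span of the $u_e$. Its coordinates depend neither on $d$ nor on the rotation. As $\eta\to0$, the projection of $\bar x_c$ onto $C_c^\eta$ tends to $\pi_c$. So $\nabla F(\bar x)\to0$, and $\mathbf x^*\to\bar x$ by strong convexity. By Lemma 6 we can fix $\eta$ so that

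$$\langle x_i^*,u_{(w,0,t)}\rangle\ge s_0/6\qquad\text{whenever } i\in t. \tag{10}$$

The minimizer of $f_c$ is $2/(2+\mu)$ times the projection of $0$ onto $C_c^\eta$. This set contains the point whose source outputs equal their values $b\le2$ and whose other coordinates vanish. Each pattern has sources at only one label, so

$$R^2\le4S/K. \tag{11}$$

Compare the real run at client $i$ with a simulated run that uses the same random bits and is stopped after $r$ calls. At each call, let $\mathcal U$ be the set of clients called so far, including the present one, and put $\mathcal K=\mathcal K(\mathcal U)$. The simulation answers as if $C_c^\eta$ were the larger set

$$C_{c,\mathcal K}^\eta=\left\{x:\ \|x\|\le\varrho,\ \ (\langle x,u_e\rangle)_{e\in\mathcal K}\in C_c|_{\mathcal K}+[-\eta,\eta]^{\mathcal K}\right\},$$

where $C_c|_{\mathcal K}$ is the coordinate projection of $C_c$. The simulated run depends on the rotation only through $(u_e)_{e\in\mathcal K}$. Given these vectors and the run so far, the other $u_e$ form a uniformly random orthonormal system in their orthogonal complement.

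Let $y$ be the query, and let $y^\perp$ be its component in that complement. The value, gradient and proximal point of (8) are determined by $y$ and the projections of positive multiples of $y$. Any such projection onto $C_{c,\mathcal K}^\eta$ is a vector in the span of $(u_e)_{e\in\mathcal K}$ plus a multiple of $y^\perp$ of norm at most $\varrho$. Suppose that

$$|\langle y^\perp,u_e\rangle|\le(\eta/\varrho)\|y^\perp\|\qquad\text{for all }e\notin\mathcal K.$$

Then by (9) this projection lies in $C_c^\eta$, so the real and simulated answers agree. By Chebyshev's inequality, the condition fails at some call with probability at most $r|\mathcal E|\varrho^2/(\eta^2(d-|\mathcal E|))$. This tends to zero as $d\to\infty$.

At the end of the simulated run, let $\zeta$ be the component of $x_i^*$ along the $u_e$ with $e\notin\mathcal K$. Its direction is uniform in the complement. With probability tending to one, the output satisfies $|\langle\hat x_i^\perp,\zeta\rangle|\le0.1\|\hat x_i^\perp\|\|\zeta\|$, and then $\|\hat x_i-x_i^*\|^2\ge0.99\|\zeta\|^2$.

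Now suppose that $Q^2\le S/2$. Let $i$ be any client other than a junction of label $1$. Such clients lie in a $1$-region, and they make up more than $3/4$ of the network. For large $d$, with probability at least $0.8$, the real run respects the bounds in Assumption 3, agrees with the simulation, and satisfies the last inequality. In that event, Lemma 8 and (10) give $\|\zeta\|^2\ge Ss_0^2/72$. Averaging over the clients and the rotation,

$$\frac1n\sum_i\mathbb E\|\hat x_i-x_i^*\|^2\ge\frac{Ss_0^2}{200}\ge\frac{18\,\varepsilon^2S}{K}>\varepsilon^2R^2 .$$

Here we used $s_0=60^{1-H}\ge60\varepsilon/\sqrt K$ and (11). So (2) fails for some fixed rotation. A correct algorithm therefore has $Q^2>(K-1)^H/2$, which proves Theorem 1. ■

## Appendix B. Proof of Theorem 3

In this appendix, norms of vectors indexed by clients are normalized: $\|x\|^2=\frac1n\sum_v\|x_v\|^2$. For a positive definite operator $Z$, we write $\|x\|_Z^2=\langle x,Zx\rangle$.

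### B.1. The fixed-point equation

The matrix $P_0=I-\lambda\hat W/\Lambda$ is symmetric and stochastic, with spectrum in $[0,1]$. So is

$$L(LI+\lambda\hat W)^{-1}=(1-\beta)\sum_{m\ge0}\beta^mP_0^m,\qquad\beta=\frac\Lambda{\Lambda+L}.$$

Thus $\delta I\preceq D\preceq2I$ in both modes. The optimality condition of (1) reads $\mathbf x^*=T(P\mathbf x^*)$ in the first mode and $\mathbf x^*=PT(\mathbf x^*)$ in the second. This gives (3), with $z=T(\mathbf x^*)$ in the second mode.

In both modes,

$$(1+\delta)\|T_vy-T_vy'\|^2\le\langle T_vy-T_vy',\,y-y'\rangle. \tag{12}$$

For the proximal map, this follows from strong convexity. In the second mode, $T_v$ is the gradient of a convex $(1-\delta)$-smooth function, and (12) follows from cocoercivity.

In particular, $T_v$ is $(1+\delta)^{-1}$-Lipschitz. Since $T_va_v=a_v$, we have $\|T(0)\|\le2R$. Then (3) gives

$$\|z\|\le(\kappa+1)\|T(0)\|\le4\kappa R. \tag{13}$$

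### B.2. Cohorts approximate the network

Let $\mathcal H$ be the space of functions $X$ from cohorts to $(\mathbb R^d)^M$, with $\|X\|^2=\mathbb E\frac1M\sum_a\|X_a\|^2$. Matrices of size $M\times M$ act on $\mathcal H$ cohort by cohort.

Define $U:(\mathbb R^d)^n\to\mathcal H$ by $(Ux)_a=x_{v_a}$. Each $v_a$ is uniform, so $U$ is an isometry. Its adjoint is $(U^*X)_v=\mathbb E[X_a\mid v_a=v]$, where the leaf $a$ is uniform.

The next lemma is the key step. It resembles the approximation of a graph by a mixture of trees [11], but our trees have bounded size and the loss does not depend on $n$. The first inequality uses the Markov type 2 property of Hilbert space [2]. The second uses a dyadic sum of the kind found in multilevel preconditioning [4].

**Lemma 9.** *On every network, $U^*BU\preceq\nu D$ and $U^*B^{-1}U\preceq\nu D^{-1}$.*

**Proof.** Put $t_i=2^i-1$. Two leaves whose lowest common ancestor has height $i$ are joined by a stationary walk of $2t_i$ steps. Hence

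$$U^*E_jU=\sum_{i=0}^j\pi_{ji}P^{2t_i},\qquad \pi_{j0}=4^{-j},\qquad\pi_{ji}=3\cdot4^{i-1-j}\quad(i\ge1).$$

These weights sum to one and satisfy $\pi_{ji}\le4^{i-j}$. All operators to be compared are functions of $P$. We may therefore replace $P$ by an eigenvalue $p\in[0,1]$, and $D$ by $\delta+1-p$.

For $i\le j$ we have $1-p^{2t_i}\le2^{j+1}(1-p)$. So (4) gives

$$U^*AU\le2^{-J}+2J(1-p)\le2J(\delta+1-p).$$

Put $E_{J+1}=0$. The matrices $E_j-E_{j+1}$ are mutually orthogonal projections, and $A=\sum_{j=0}^J2^{-j}(E_j-E_{j+1})$. Hence $A^{-1}\preceq\sum_{j=0}^J2^jE_j$, and

$$U^*A^{-1}U\le\sum_{i=0}^Jp^{2t_i}\sum_{j\ge i}2^j4^{i-j}=2\sum_{i=0}^J2^ip^{2t_i}\le2\sum_{m=0}^{2t_J}p^m.$$

The last step holds because the integer intervals $[t_i,2t_i]$ have $2^i$ elements and partition $[0,2t_J]$. The sum $\sum_m p^m$ is at most $\min\{(1-p)^{-1},4\kappa\}$. Therefore $U^*A^{-1}U\le10/(\delta+1-p)$.

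Scaling $A$ by $\sqrt{5/J}$ turns both constants, $2J$ and $10$, into $\nu$. ■

### B.3. The exact iteration

Since $\kappa\ge32$, we have $J\ge5$, $\nu\ge10$ and $\kappa^{-2}I\preceq B\preceq I$. For $x,y\in(\mathbb R^d)^n$, consider on each cohort the map

$$\Delta\mapsto T\big(Uy+((1+\delta)I-B)\Delta\big)-Ux, \tag{14}$$

where $T$ applies $T_{v_a}$ at leaf $a$. It is a contraction with factor at most $1-\kappa^{-2}/2$. Let $\Delta(x,y)\in\mathcal H$ be its fixed point. Then

$$\Delta(z,Pz)=0,\qquad\|\Delta(x,y)-\Delta(x',y')\|\le2\kappa^2\big(\|x-x'\|+\|y-y'\|\big). \tag{15}$$

Algorithm 2 is a sampled version of the iteration

$$\Psi(x)=x+\frac1{2\nu}\left(U^*+D^{-1}U^*B\right)\Delta(x,Px),$$

which is a preconditioned step in the style of projective splitting [7].

**Lemma 10.** *For every $x$, $\ \|\Psi(x)-z\|_D^2\le(1-1/\nu)\|x-z\|_D^2$.*

**Proof.** Write $\xi=x-z$, $\Delta=\Delta(x,Px)$ and $g=U^*\Delta+D^{-1}U^*B\Delta$. We have

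$$Ux+\Delta=T\big(UPx+(1+\delta)\Delta-B\Delta\big),\qquad Uz=T(UPz).$$

The two values differ by $U\xi+\Delta$. The two arguments differ by $(1+\delta)(U\xi+\Delta)-(UD\xi+B\Delta)$. So (12) gives

$$0\ge\langle U\xi+\Delta,\ UD\xi+B\Delta\rangle=\|\xi\|_D^2+\langle\xi,Dg\rangle+\|\Delta\|_B^2 .$$

Lemma 9 says that $B^{1/2}UD^{-1/2}$ and $B^{-1/2}UD^{1/2}$ have norm at most $\sqrt\nu$. The same holds for their adjoints. Each of the two terms of $g$ thus has $D$-norm at most $\sqrt\nu\,\|\Delta\|_B$, and $\|g\|_D^2\le4\nu\|\Delta\|_B^2$. Hence

$$\Big\|\xi+\frac g{2\nu}\Big\|_D^2\le\|\xi\|_D^2-\frac{\|\xi\|_D^2+\|\Delta\|_B^2}\nu+\frac{\|\Delta\|_B^2}\nu=\Big(1-\frac1\nu\Big)\|\xi\|_D^2.\qquad■$$

### B.4. Sampling errors

Give each of MODEL$(v,k)$ and MIX$(v,k)$ its own independent random seed. This defines random vectors $x^k$ and $y^k$ on the whole network. The algorithm evaluates only the entries it needs. The telescoping sum in MIX is the multilevel device used in [3].

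Write $[\![\cdot]\!]=(\mathbb E\|\cdot\|^2)^{1/2}$, with expectation over all seeds. Put $\rho=1-1/(4\nu)\ge0.975$ and $e_k=\rho^k\|z\|_D$.

**Lemma 11.** *For all $k\ge0$, $\ [\![x^k-z]\!]_D\le e_k$.*

**Proof.** The case $k=0$ is an equality. Assume the claim up to $k$. Then $[\![x^m-x^{m-1}]\!]\le2\sqrt\kappa\,e_{m-1}$ for $m\le k$.

Given $x^0,\dots,x^k$, the sample means in MIX are independent, and their sum has mean $Px^k$. Since $P$ is doubly stochastic,

$$[\![y^k-Px^k]\!]^2\le\sum_{m=1}^k\frac{4\kappa\,e_{m-1}^2}{N4^{k-m}}\le\frac{8\kappa\,e_k^2}N.$$

By (15),

$$[\![\Delta(x^k,y^k)-\Delta(x^k,Px^k)]\!]\le\frac{6\kappa^{5/2}e_k}{\sqrt N},\qquad[\![\Delta(x^k,y^k)]\!]\le6\kappa^{5/2}e_k.$$

Let $\tilde\Delta\in\mathcal H$ be the result of $N$ iterations of (14) from zero, as in Algorithm 1. Its relative error on each cohort is at most $e^{-N/(2\kappa^2)}\le N^{-1/2}$. Therefore

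$$[\![\tilde\Delta-\Delta(x^k,Px^k)]\!]\le\frac{12\kappa^{5/2}e_k}{\sqrt N},\qquad[\![\tilde\Delta]\!]\le12\kappa^{5/2}e_k.$$

Given $x^k$ and $y^k$, a sample in the update of MODEL has mean $(U^*+D^{-1}U^*B)\tilde\Delta$. The operator here has norm at most $2\kappa$. Since $\delta D^{-1}$ is doubly stochastic, the root-mean-square size of a sample, over a uniform client $v$, is at most $2\kappa\|\tilde\Delta\|$. Adding the bias and the sampling error, and using $D\preceq2I$,

$$[\![x^{k+1}-\Psi(x^k)]\!]_D\le\frac{\sqrt2}{2\nu}\cdot2\kappa\cdot\frac{24\kappa^{5/2}e_k}{\sqrt N}\le\frac{34\,e_k}{\kappa^{3/2}\,\nu}\le\frac{e_k}{4\nu}.$$

Lemma 10 gives $[\![\Psi(x^k)-z]\!]_D\le(1-\frac1{2\nu})e_k$. The triangle inequality completes the induction. ■

### B.5. Accuracy and cost

By Lemma 11 and (13), the value of $k$ in Theorem 3 gives

$$[\![x^k-z]\!]\le\sqrt{2\kappa}\,\rho^k\cdot4\kappa R\le\varepsilon R/2.$$

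This proves (2) when $\Lambda\le L$. When $\Lambda>L$, the final averaging does not increase this error. It adds a sampling error of at most $\varepsilon\|z\|/(8\kappa)\le\varepsilon R/2$, so (2) holds again.

Let $q_k$ be the largest number of calls needed to evaluate MODEL$(v,m)$, over all $v$ and all $m\le k$. Then $q_0=0$, and one value of MIX$(\cdot,k)$ costs at most $2N\sum_{m\le k}4^{k-m}q_m$. An update uses $2N$ cohorts of $M$ leaves each, so

$$q_{k+1}\le q_k+2NM\Big(N+q_k+2N\sum_{m\le k}4^{k-m}q_m\Big).$$

By induction, $q_k\le(13N^2M)^k=\kappa^{\mathcal O(k)}$. Since $k=\mathcal O(\sqrt{\log\kappa}\,\log(\kappa/\varepsilon))$, this is the claimed bound. The final averaging multiplies it by at most $\lceil64\kappa^2/\varepsilon^2\rceil$, which is absorbed into $C$.

The number of walks is likewise bounded in terms of $\kappa$ and $\varepsilon$. Each walk has expected length $\mathcal O(\kappa(1+\Lambda/L))$ hops. Markov's inequality now gives the required $r$. ■
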